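\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A square-root law for game-theoretic distributed learning in a common exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schlesinger and Flach proposed to learn from private data by a game in which each generative model is fitted to a weighted mixture of its own data and of samples from the other models. We determine how much of the benefit of sharing real data survives at the equilibrium. We assume that the models belong to one exponential family and are fitted exactly by moment matching, and that the weights do not depend on the training samples. Errors are squared errors of mean parameters. Suppose that all participants have the same error when learning alone, and that mixing their real data would divide it by $G$. We show that suitable weights always divide it by at least $\sqrt G/2$. Our main result is that both the square root and the constant are optimal as $G\to\infty$. For Gaussian models, and for unrestricted models on a finite set, we construct very large collections in which every participant gains a factor $G$ from real data, while no weights reduce even the average error by a factor above $(1/2+o(1))\sqrt G$. The weights may be directed, may be chosen with knowledge of the true distributions, and may involve additional models without data. For unrestricted models we also show that the worst-case loss in training log-likelihood is exactly two bits.
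\end{abstract}

\section{Introduction}

Participants in Federated Learning \cite{mcmahan} cooperate because each of them has too few data. If their distributions differ, each participant should weight the data of the others so as to balance bias and variance \cite{grimberg}. The value of the cooperation can be measured by its \emph{gain}, i.e.~the factor by which it reduces the estimation error.

Schlesinger and Flach \cite{sf} start from such a weighted likelihood and replace the inaccessible data of the other participants by samples from their current models. The result is a game, and learning means finding its Nash equilibrium. They stress that the outcome depends on the weights, and suggest two extensions: models without private data, and weights that change over time. They leave open how close the best equilibrium comes to learning from the real data.

One line of related work studies models that are retrained on each other's output. The authors of \cite{vu} compute the bias and variance of interacting linear regressions. In \cite{wei}, fixed points on a directed network are analyzed for stability and diversity, and are expressed through the resolvent of a graph Laplacian. The same resolvent describes opinion formation \cite{fj,bko} and the propagation of personalized models \cite{vbt}. These descriptions apply to a given network. They do not bound the estimation error of the best one.

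The closest statistical results that we know concern Laplacian smoothing, which applies this resolvent to noisy function values. On grids \cite{swt} and neighborhood graphs \cite{gbt}, the error bounds match the minimax rates in low dimension and fall polynomially short from dimension five on. The authors suspect that the estimator itself is responsible. Such results do not settle our question, because they concern particular undirected graphs. A designer of the game may choose any directed graph. In particular, a few participants may be left to learn alone, so that they serve as undistorted sources for the rest. We will see that this can remove almost all of the average loss on an otherwise hard example. Excluding it is the main difficulty.

For models from a common exponential family, exact fitting, and weights independent of the training samples, we obtain the following results.
\begin{itemize}
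\item If all participants have equal errors alone and mixing real data has gain $G$, then an explicit equilibrium has gain at least $\sqrt G/2$. This holds for the largest and for the average error.
\item For Gaussian and for unrestricted finite models, there are collections in which every participant has gain at least $G$ with real data, but every equilibrium has gain at most $(1/2+o(1))\sqrt G$, even for the average error. Models without private data do not help. Weights that change over time recover the gain $G$.
\item For unrestricted finite models, the best equilibrium loses at most two bits of the weighted log-likelihood from which \cite{sf} starts. This constant is optimal.
\end{itemize}

Section~\ref{sec:view} defines the estimation problem and proves the upper bound on the error. Section~\ref{sec:hard} constructs the hard collections, and Section~\ref{sec:bits} treats the log-likelihood. Section~\ref{sec:ext} discusses the scope of the results. The Appendix contains the proofs of the auxiliary facts.

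\section{Statistical view}\label{sec:view}

There are $N$ data \emph{owners}. Owner $i$ has a sample from a distribution $P_i$, with empirical distribution $\pi_i$, and the samples are independent. With access to all data, it would choose its model $p_i$ by
\begin{equation}\label{eq:real}
\sum_j T_{ij}\,\E_{\pi_j}\log p_i\to\max ,
\end{equation}
where $T$ is a row-stochastic matrix. In the game of \cite{sf} it solves instead
\begin{equation}\label{eq:game}
\alpha_{ii}\,\E_{\pi_i}\log p_i+\sum_{j\ne i}\alpha_{ij}\,\E_{p_j}\log p_i\to\max ,
\end{equation}
where $\alpha$ is row-stochastic and may differ from $T$. We also allow finitely many \emph{helpers}, i.e.~players without data, for which $\alpha_{ii}=0$. We call $\alpha$ \emph{admissible} if from every player a path of positive weights, possibly empty, leads to a player with $\alpha_{jj}>0$. This includes the case analyzed in \cite{sf}, where all $\alpha_{ii}$ are positive. Both $T$ and $\alpha$ may depend on the $P_i$, but not on the samples.

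All models belong to one exponential family with statistic $\phi(x)\in\R^d$. We assume that the fit to a training mixture is the unique member with the same mean of $\phi$. Two examples are the \emph{Gaussian} family $\mathcal N(\theta,I)$, with $\phi(x)=x$, and the \emph{unrestricted} family of all distributions on a finite set, with $\phi(x)$ the indicator vector of $x$. Put
\[
m_i=\E_{P_i}\phi,\qquad y_i=\E_{\pi_i}\phi,\qquad z_i=\E_{p_i}\phi .
\]
The solution of \eqref{eq:real} is $z=Ty$. The equilibria of \eqref{eq:game} are the solutions of
\begin{equation}\label{eq:fixed}
z_i=\alpha_{ii}y_i+\sum_{j\ne i}\alpha_{ij}z_j .
\end{equation}

Consider the Markov chain which, at player $i$, stops with probability $\alpha_{ii}$ and moves to $j\neq i$ with probability $\alpha_{ij}$. For admissible $\alpha$ it stops almost surely. Iterating \eqref{eq:fixed} therefore shows that the equilibrium is unique and equals $z=Wy$, where $W_{ij}$ is the probability that the chain started at $i$ stops at $j$. Notice that $W_{ii}\ge\alpha_{ii}$.

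Helpers do not enlarge the set of equilibria of the owners. Indeed, start the chain at an owner $i$. Let $\alpha'_{ii}$ be the probability that it stops before visiting another owner, and $\alpha'_{ij}$ the probability that $j$ is the first other owner it visits. By the strong Markov property, $\alpha'$ is admissible and gives the owners the same rows of $W$. We omit helpers in all proofs.

The risk of owner $i$ for a stochastic matrix $W$ is
\begin{align}
r_i(W)&=\E\|(Wy)_i-m_i\|^2\nonumber\\
&=\|(Wm)_i-m_i\|^2+\sum_j W_{ij}^2\sigma_j^2 ,\label{eq:risk}
\end{align}
where $\sigma_j^2=\E\|y_j-m_j\|^2\in(0,\infty)$ is the risk of learning alone. In the Gaussian case, with $P_i$ in the family, $r_i$ is twice the expected Kullback--Leibler divergence between $P_i$ and $p_i$. Let $R$ denote either the maximum or the average of the $r_i$. If all $\sigma_i$ equal $\sigma$, the gain is $\sigma^2/R$.

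A large own weight keeps the noise of the own sample. A small one makes the chain long, so that biases accumulate. The following choice balances the two effects for all owners at once.

\begin{theorem}\label{thm:upper}
For every stochastic $T$ and every $\lambda>0$ there are weights $\alpha$ with positive diagonal whose equilibrium satisfies
\[
r_i(W)\le\lambda^2+\sigma_i^2\,r_i(T)/\lambda^2\qquad\text{for all } i .
\]
In particular, if all $\sigma_i=\sigma$ and $R(T)\le\sigma^2/G$, then some equilibrium has $R(W)\le2\sigma^2/\sqrt G$.
\end{theorem}

\begin{proof}
Let $\beta_i=\sqrt{r_i(T)}>0$ and $a_i=\beta_i/(\lambda+\beta_i)$. Consider
\begin{equation}\label{eq:design}
z_i=a_iy_i+(1-a_i)\sum_jT_{ij}z_j .
\end{equation}
Solving the $i$th equation for $z_i$ gives a system \eqref{eq:fixed} with positive own weights. Put $A=\operatorname{diag}(a_i)$, $S=(I-A)T$,
\[
H=(I-S)^{-1}(I-A),\qquad F=HT=\sum_{k\ge1}S^k .
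\]
Then $H$ is nonnegative, $W=(I+F)A$, and $Wm-m=H(Tm-m)$. Since $(1-a_i)\beta_i=\lambda a_i$, we also have $H\beta=\lambda W\one=\lambda\one$.

By Minkowski's inequality, the random vector $\sum_jH_{ij}((Ty)_j-m_j)$ has second moment at most $\lambda^2$. Splitting this moment into squared mean and variance gives
\[
\|(Wm)_i-m_i\|^2+\sum_jF_{ij}^2\sigma_j^2\le\lambda^2 .
\]
We have $W_{ij}\le F_{ij}$ for $j\ne i$ and $W_{ii}=a_i(1+F_{ii})$. Hence
\[
r_i(W)\le\lambda^2+\sigma_i^2\bigl[a_i^2(1+F_{ii})^2-F_{ii}^2\bigr].
\]
The maximum of the bracket over $F_{ii}\in\R$ is $a_i^2/(1-a_i^2)$, which is at most $a_i^2/(1-a_i)^2=\beta_i^2/\lambda^2$. For the last claim take $\lambda^2=\sigma^2/\sqrt G$.
\end{proof}

These weights use only links that are present in $T$. We show next that in the worst case no other network does asymptotically better.

\section{Hard data collections}\label{sec:hard}

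\begin{theorem}\label{thm:lower}
Consider either Gaussian or unrestricted models. For every $\delta>0$ and all sufficiently large $G$ there is a finite collection of distributions $P_i$ from such a family, with equal sample sizes and all $\sigma_i=\sigma$, for which the following holds. Some stochastic $T$ has $r_i(T)\le\sigma^2/G$ for every owner, whereas the equilibrium of every admissible $\alpha$ satisfies
\[
\frac1N\sum_{i=1}^N r_i(W)\ge(2-\delta)\frac{\sigma^2}{\sqrt G}.
\]
\end{theorem}

Our means $m_i$ will lie on a sphere of radius $\rho$ around the origin. Any such configuration, with any value of $\sigma$, can be realized in both families up to a translation and a common scale factor (Appendix~\ref{app:real}). It is therefore enough to specify the $m_i$ and $\sigma$.

\subsection{Spread and bias}

Let $\mu_i=(Wm)_i$. Define the \emph{spread} of owner $i$ by
\[
g_i=\sum_jW_{ij}\|m_j-\mu_i\|^2=\rho^2-\|\mu_i\|^2 .
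\]
Since $g_i\le2\rho\|\mu_i-m_i\|$, equation \eqref{eq:risk} gives
\begin{equation}\label{eq:basic}
r_i(W)\ge\frac{g_i^2}{4\rho^2}+\sigma^2\alpha_{ii}^2 .
\end{equation}
For any vector $c$, the mean of $\|m_j-c\|^2$ under the $i$th row of $W$ is $g_i+\|\mu_i-c\|^2$. Conditioning on the first step of the chain yields
\begin{multline}\label{eq:step}
g_i+\|\mu_i-c\|^2=\alpha_{ii}\|m_i-c\|^2\\
+\sum_{j\ne i}\alpha_{ij}\bigl(g_j+\|\mu_j-c\|^2\bigr).
\end{multline}
The hypercube shows how these two relations produce a square root, and why the average risk requires more.

\begin{proposition}\label{prop:cube}
Let $G$ be a power of two and $d=2G$. Let the means be the points of $\{\pm1\}^d$, with $\sigma=2$. Some $T$ has $r_i(T)=\sigma^2/G$ for all $i$. Every equilibrium has largest risk at least $(\sqrt2-o(1))\sigma^2/\sqrt G$ as $G\to\infty$. However, some equilibrium has average risk at most $4\sigma^2/G$.
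\end{proposition}

\begin{proof}
Averaging over the $d$ neighbors has squared bias $4/d$ and variance $4/d$. This proves the first claim.

For the second, we may assume that all risks are at most $2\sigma^2/\sqrt G$. Then all biases and all $\alpha_{ii}$ are $o(1)$, so that $\|\mu_j-\mu_i\|^2\ge4-o(1)$ for $j\ne i$. Apply \eqref{eq:step} with $c=\mu_i$ to an owner of smallest spread. It gives $g_i\ge(1-\alpha_{ii})(g_i+4-o(1))$, hence $\alpha_{ii}g_i\ge4-o(1)$. By \eqref{eq:basic}, $r_i\ge\sigma\alpha_{ii}g_i/\rho\ge(8-o(1))/\sqrt{2G}$.

For the third, index the coordinates by the binary vector space with $d$ elements. The syndrome of a vertex is the sum of the indices of its negative coordinates. Owners with syndrome zero form a fraction $1/d$; let them learn alone. An owner with syndrome $s\ne0$ reaches $d/2$ of them by flipping a pair of coordinates $\{l,l+s\}$. Let it average their models. The pairs partition the coordinates, so the squared bias is $4\sigma^2/d$ and the variance is $2\sigma^2/d$. The average risk is at most $7\sigma^2/d$.
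\end{proof}

On the hypercube, the chain can be steered to a sparse set of sources at almost no cost in bias. We now build a configuration in which it cannot be steered.

\subsection{Construction}

We use an abelian cover of a graph of large girth, placed in Euclidean space so that a random walk on it is a martingale. Related constructions appear in the theory of crystal lattices \cite{ks} and of coarse embeddings \cite{ags}.

Let $D\ge4$ be a power of two. Delete the constant column from Sylvester's Hadamard matrix of order $D$ and divide by $\sqrt{D-1}$. The rows are unit vectors $s_1,\dots,s_D\in\R^{D-1}$ with
\begin{equation}\label{eq:simplex}
\sum_ls_l=0,\qquad\frac1D\sum_ls_ls_l^{\top}=\frac{I}{D-1},
\end{equation}
and $\ip{s_l}{s_{l'}}=-1/(D-1)$ for $l\ne l'$.

Take a simple $2D$-regular graph with vertex set $V$ such that every $f\colon V\to\R$, with mean $\bar f$, satisfies
\begin{equation}\label{eq:gap}
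\sum_{\text{edges }vv'}(f(v)-f(v'))^2\ge\sum_v(f(v)-\bar f)^2 .
\end{equation}
Such graphs exist with arbitrarily large girth. Indeed, as $|V|\to\infty$, a uniformly random $2D$-regular graph has second adjacency eigenvalue at most $2\sqrt{2D-1}+1\le2D-1$ with probability tending to one \cite{friedman}. Its girth exceeds any fixed number with probability bounded away from zero \cite{bollobas}. Orient the edges along an Euler tour, so that each vertex has $D$ outgoing and $D$ incoming arcs.

Let $K=(D-1)|V|$, and split $\R^K$ into orthogonal \emph{blocks} $\R^{D-1}$, one for each vertex. If $e$ is the $l$th arc leaving $v$, let $s(e)$ be the vector $s_l$ placed in the block of $v$. For a vector $c$ indexed by the arcs, put
\[
s(c)=\sum_ec_es(e),\qquad\partial c=\sum_ec_e(\one_{\mathrm{head}(e)}-\one_{\mathrm{tail}(e)}).
\]
A path may traverse arcs forwards or backwards. We identify it with the vector that has entries $+1$ and $-1$ on these arcs, respectively. Fix $v_0\in V$. A \emph{point of type $v$} is a vector $s(c)$, where $c$ is integral and $\partial c=\one_v-\one_{v_0}$. The set $U$ of all points lies in the lattice $\mathcal Z=(D-1)^{-1/2}\Z^K$.

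\begin{lemma}\label{lem:lattice}
Let $L>0$, and let the girth exceed $\ell=36D(L+1)^2$.
\begin{enumerate}
\item[(a)] If $u,u'\in U$ have types $v,v'$ and $\|u'-u\|\le L$, then $u'-u=s(P)$ for a simple path $P$ from $v$ to $v'$ of length at most $\ell$. Every point has only one type.
\item[(b)] For some integer $M_0\geq1$, all translations in $M_0\mathcal Z$ preserve $U$ and the types.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lattice}. A point $u$ of type $v$ has $D$ \emph{children} $u+s(e)$, where $e$ leaves $v$, and $D$ \emph{parents} $u-s(e)$, where $e$ enters $v$. Let $T$ be the average over the children.

It remains to wrap $U$ onto a sphere. For a large multiple $M$ of $M_0$, put $\rho=M/(\pi\sqrt{D-1})$ and
\begin{align*}
\Pi&=\{\pi\rho\,k: k\in\Z^K,\ \textstyle\sum_lk_l\text{ even}\}\subset M\mathcal Z,\\
m(u)&=\rho\,2^{-K/2}\bigl(e^{\mathrm i\ip{\omega}{u}/\rho}\bigr)_{\omega\in\{\pm1\}^K}.
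\end{align*}
We regard $m(u)$ as a real vector of dimension $2^{K+1}$. It has norm $\rho$ and is $\Pi$-periodic in $u$.

\begin{lemma}\label{lem:sphere}
For all $u,u'\in U$:
\begin{enumerate}
\item[(a)] $\|Tm(u)-m(u)\|\le1/(2\rho)$.
\item[(b)] $\|m(u')-m(u)-J_u(u'-u)\|\le\|u'-u\|^2/\rho$, where $J_u$ is a linear isometry.
\item[(c)] If $\|m(u')-m(u)\|\le b\le\rho$, then some point of $u'+\Pi$ is within distance $2b$ of $u$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sphere}. The owners are the finitely many classes of $U$ modulo $\Pi$, with means $m(u)$. For large $M$, each owner has $D$ distinct children and $D$ distinct parents. Thus $T$ is doubly stochastic on the owners, and
\begin{equation}\label{eq:pool}
r_i(T)\le\frac1{4\rho^2}+\frac{\sigma^2}{D}.
\end{equation}

\subsection{Rigidity}

The idea behind the next lemma is as follows. A point is the center of the simplex of its children, so an unbiased move must treat all children equally. It is a vertex of the simplex around each parent, so a move towards a parent cannot be balanced nearby. Short unbiased moves should therefore consist in running the walk $T$ up to a stopping time, in the spirit of Rost's theorem \cite{rost}. We prove the dual inequality that we need, which also covers long moves.

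Fix an integer $t\ge1$. Put $\Lambda=2tD^{t+2}$ and $L=\Lambda+t$. Choose the graph with girth above $2\ell$, where $\ell=36D(L+1)^2$.

\begin{lemma}\label{lem:rigid}
Let $0=\tau_0\le\tau_1\le\dots\le\tau_t$ be functions on $U$ with $\tau_r\le1+T\tau_{r-1}$. For each $u\in U$ and $1\le r\le t$ there is $\eta\in\R^K$ with $\|\eta\|\le\Lambda$ such that all $u'\in U\setminus\{u\}$ satisfy
\begin{equation}\label{eq:cert}
1+T\tau_{r-1}(u)+\ip{\eta}{u'-u}\le\|u'-u\|^2+\tau_{r-1}(u').
\end{equation}
\end{lemma}

\begin{proof}
By induction, $\tau_k\le k$. Let $v$ be the type of $u$. Because of the girth, non-backtracking walks from $v$ of length at most $\ell$ are simple paths, and different ones have different endpoints. Hence the following rules refer to pairwise different blocks of $\eta$. For every descendant $w$ of $u$ of depth $k$, $0\le k<r$, proceed as follows.
\begin{enumerate}
\item[(i)] Choose the block of the type of $w$ so that, for all children $w'$ of $w$,
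\[
\ip{\eta}{w'-w}=\tau_{r-k-1}(w')-T\tau_{r-k-1}(w).
\]
The right-hand sides $d_1,\dots,d_D$ sum to zero, so the vector $\frac{D-1}{D}\sum_ld_ls_l$ does this.
\item[(ii)] For each parent $\tilde w$ of $w$, other than its predecessor on the path from $u$, set the block of the type of $\tilde w$ to $r(w-\tilde w)$.
\end{enumerate}
All other blocks are zero. At most $2D^{r+1}$ blocks are used, each of norm at most $Dr$. So $\|\eta\|\le\Lambda$.

Denote the left-hand side of \eqref{eq:cert} by $h(u')$. Descendants of depth $1\le k\le r$ satisfy
\begin{equation}\label{eq:desc}
h(w)\le k+\tau_{r-k}(w).
\end{equation}
For $k=1$ this is an equality. It passes from $k$ to $k+1$ by (i) and $\tau_{r-k}\le1+T\tau_{r-k-1}$. In particular, $h\le r$ at these descendants, and also at $u$.

If $\|u'-u\|>L$, then $h(u')\le t+\Lambda\|u'-u\|\le\|u'-u\|^2$. Otherwise, Lemma~\ref{lem:lattice} gives $u'-u=s(P)$ for a nonempty simple path $P$ from $v$ of length at most $\ell$. There are three cases.

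\emph{$P$ consists of $k\le r$ forward arcs.} They lie in different blocks, so $\|u'-u\|^2=k$. Now use \eqref{eq:desc} and $\tau_{r-k}\le\tau_{r-1}$.

\emph{$P$ begins with $r$ forward arcs and continues.} The later arcs lie in other blocks, where $\eta$ vanishes. Hence $h(u')\le r\le\|u'-u\|^2$.

\emph{$P$ begins with $k<r$ forward arcs, followed by a backward arc.} By (ii), this arc lowers $h$ by $r$. If the next arc is a forward one, it lies in the same block and lowers $h$ by $r/(D-1)$. All remaining arcs lie in blocks where $\eta$ vanishes. Hence $h(u')\le0$.
\end{proof}

\subsection{The average risk}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a power of two $D\ge G(G+1)$, put $t=\lceil G^{1/3}\rceil$, and fix a graph as above. Let
\[
\sigma^2=\frac{G+1}{4\rho^2},\qquad\varepsilon=\rho^{-1/2}.
\]
By \eqref{eq:pool}, $r_i(T)\le\sigma^2/G$ for all $i$. In Steps 1 and 2 we let $M\to\infty$. The constants in $O(\cdot)$ may there depend on $G$ and the graph, but not on $M$, $\alpha$ or the owner.

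\emph{Step 1: badly biased owners are rare.} We may assume that the average risk is at most $\sigma^2$. Call $j$ \emph{bad} if $\|\mu_j-m_j\|>\varepsilon$. The fraction of bad owners is at most $\sigma^2/\varepsilon^2=O(\varepsilon^2)$. Call $i$ \emph{spoiled} if it is bad, or if $\|\mu_j-m_i\|\le L$ for some bad $j$. By Lemma~\ref{lem:sphere}(c), the owners whose means lie in a given ball of radius $L$ have representatives within distance $4L$ of a single point of $\mathcal Z$. There are $O(1)$ of them. So the fraction of spoiled owners is $O(\varepsilon^2)$.

Put $\hat a_i=1$ for spoiled owners and $\hat a_i=\alpha_{ii}$ for the others. Define $\tau_0=0$ and
\begin{equation}\label{eq:life}
\tau_r(i)=(1-\hat a_i)\bigl(1+T\tau_{r-1}(i)\bigr).
\end{equation}
These functions are nondecreasing in $r$. As periodic functions on $U$, they satisfy the hypotheses of Lemma~\ref{lem:rigid}.

\emph{Step 2: the spread dominates $\tau_t$.} We prove by induction on $r\le t$ that
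\begin{equation}\label{eq:claim}
g_i\ge\tau_r(i)-O(\varepsilon)\qquad\text{for all } i .
\end{equation}
This is clear if $r=0$ or if $i$ is spoiled. Otherwise, let $u$ represent $i$, take $\eta$ from Lemma~\ref{lem:rigid}, and put
\[
Q(j)=g_j+\|\mu_j-m_i\|^2-\ip{J_u\eta}{\mu_j-m_i}.
\]
Equation \eqref{eq:step} with $c=m_i+J_u\eta/2$ reads
\begin{equation}\label{eq:Q}
Q(i)=\sum_{j\ne i}\alpha_{ij}Q(j).
\end{equation}
Since $i$ is not bad, $Q(i)=g_i+O(\varepsilon)$.

Let $j\ne i$. If $\|\mu_j-m_i\|>L$, then $Q(j)\ge L(L-\Lambda)\ge t\ge1+T\tau_{r-1}(i)$. Otherwise $j$ is not bad, because $i$ is not spoiled. By Lemma~\ref{lem:sphere}(c) it has a representative $u'\ne u$ with $\|u'-u\|\le2(L+1)$. By Lemma~\ref{lem:sphere}(b), $\mu_j-m_i=J_u(u'-u)+O(\varepsilon)$. The induction hypothesis and \eqref{eq:cert} now give
\begin{align*}
Q(j)&\ge\tau_{r-1}(u')+\|u'-u\|^2-\ip{\eta}{u'-u}-O(\varepsilon)\\
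&\ge1+T\tau_{r-1}(i)-O(\varepsilon).
\end{align*}
The weights in \eqref{eq:Q} sum to $1-\hat a_i$, which proves \eqref{eq:claim}.

Let $\bar\tau$ be the average of $\tau_t$, and let $a\ge0$ be the root mean square of the $\hat a_i$. From \eqref{eq:basic}, \eqref{eq:claim}, Step 1 and Jensen's inequality we obtain
\begin{equation}\label{eq:avg}
\frac1{N\sigma^2}\sum_ir_i(W)\ge\frac{\bar\tau^2}{G+1}+a^2-O(\varepsilon).
\end{equation}
Fix $M$ so large that the error term is at most $1/G$.

\emph{Step 3: small own weights force a large $\bar\tau$.} Let $X_0,X_1,\dots$ be the walk $T$ started at a uniformly random owner. Every $X_k$ is uniform, because $T$ is doubly stochastic. Unfolding \eqref{eq:life} gives
\[
\bar\tau=\sum_{r=1}^t\E\prod_{k=0}^{r-1}\bigl(1-\hat a_{X_k}\bigr).
\]
For $x\in[0,1]$ we have $0\le e^{-x}-(1-x)\le x^2/2$. Replacing one factor at a time shows that $\prod_k(1-x_k)\ge e^{-\sum_kx_k}-\frac12\sum_kx_k^2$. Since $\E\hat a_{X_k}\le a$, Jensen's inequality yields
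\[
\bar\tau\ge\sum_{r=1}^te^{-ra}-\frac{t^2a^2}{2}.
\]

Now let $G\to\infty$; the following estimates are uniform in $a$. If $a^2\ge2/\sqrt G$, the theorem follows from \eqref{eq:avg}. Otherwise put $b=(a^2+G^{-3/5})^{1/2}$. Then $a\le b\le2G^{-1/4}$, $tb\ge G^{1/30}$, and $t^2a^2=O(G^{1/6})=o(1/b)$. Therefore
\[
\bar\tau\ge\frac{1-e^{-tb}}{e^b-1}-o(1/b)=\frac{1-o(1)}{b}.
\]
The right-hand side of \eqref{eq:avg} is then at least
\[
\frac{1-o(1)}{b^2G}+b^2-G^{-3/5}-G^{-1}\ge\frac{2-o(1)}{\sqrt G}.\qedhere
\]
\end{proof}

The bound holds for each $\alpha$ on one and the same collection. It therefore also holds in expectation for weights that are drawn at random or tuned on independent validation data.

\section{Target mixtures}\label{sec:bits}

One can also judge an equilibrium by the objective \eqref{eq:real} itself. For unrestricted models, its maximizer is the mixture $q_i=\sum_jT_{ij}\pi_j$, and a model $p_i$ falls short of the maximum by $\mathrm{KL}(q_i\|p_i)$. This loss is bounded, and a small example nearly attains the bound.

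\begin{theorem}\label{thm:bits}
Consider unrestricted models. For every $T$ there are weights with positive diagonal whose equilibrium satisfies $\mathrm{KL}(q_i\|p_i)\le\log4$ for all owners and all data. Conversely, let $N\ge6$, let the $\pi_i$ have disjoint supports, and let $q_i=\pi_{i+1}$, with indices modulo $N$. Then every admissible $\alpha$ gives
\[
\frac1N\sum_i\mathrm{KL}(q_i\|p_i)\ge\log4+\log\bigl(1-(3/4)^N\bigr).
\]
\end{theorem}

\begin{proof}
Setting all $a_i=1/2$ in \eqref{eq:design} gives $W=\sum_{k\ge0}2^{-k-1}T^k\ge T/4$ entrywise. Hence $p_i\ge q_i/4$.

In the example, $\mathrm{KL}(q_i\|p_i)=-\log W_{i,i+1}$, and we may assume that these numbers are finite. Let $h_i$ be the probability that the chain started at $i$ ever visits $i+1$. The strong Markov property gives $W_{i,i+1}=h_iW_{i+1,i+1}$ and
\[
W_{i,i+k}\ge h_i\cdots h_{i+k-1}\,W_{i+k,i+k}.
\]
This is the known path product inequality for inverse M-matrices \cite{js}. Let $h$ and $w$ be the geometric means of the $h_i$ and of the $W_{ii}$. Sum over $0\le k<N$, average over $i$, and apply the inequality of arithmetic and geometric means. The result is $1\ge w\sum_{k<N}h^k$. The average loss is $\log(1/(hw))$, and
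\[
\frac1{hw}\ge\frac1h\sum_{k=0}^{N-1}h^k .
\]
For $h\le3/4$ the right-hand side equals $(1-h^N)/(h(1-h))\ge4(1-(3/4)^N)$. For $h\ge3/4$ its first six terms sum to at least $3+h^2+h^3+h^4>4$.
\end{proof}

\section{Limitations and extensions}\label{sec:ext}

Our results determine how much the time-dependent weights suggested in \cite{sf} can improve the gain. Assume equal $\sigma_i$, and let $G_{\mathrm{eq}}$ be the supremum of the gains of all equilibria. Start from the locally fitted models $z=y$. Any sequence of exact updates with weights independent of the samples produces $z=Ty$ for some stochastic $T$. By Theorem~\ref{thm:upper}, its gain is at most $4G_{\mathrm{eq}}^2$. Conversely, one simultaneous update with $\alpha=T$ produces exactly $Ty$. On the collections of Theorem~\ref{thm:lower} it has gain $(4-o(1))G_{\mathrm{eq}}^2$. Thus the loss comes from iterating to the equilibrium. It is avoided if each owner generates its samples from a frozen copy of its locally fitted model.

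Theorem~\ref{thm:lower} is a worst-case statement. Its number of owners and its dimension are enormous, and even Proposition~\ref{prop:cube} uses $4^G$ owners. Other collections lose nothing. For instance, if all $P_i$ coincide, the gain of an equilibrium on the complete graph tends to $N$ as the common own weight tends to zero. We have not determined the largest loss for a prescribed $N$.

A common family is a special case of the setting of \cite{sf}, so the lower bounds limit any guarantee for that setting as a whole. The upper bounds do not cover different families or modalities, inexact fitting, or finitely many synthetic samples. The weights of Theorem~\ref{thm:upper} require knowledge of $T$ and its risks. Finally, Theorem~\ref{thm:lower} does not cover weights computed from the training samples themselves.

\section{Conclusion}

We compared the equilibria of synthetic data exchange with learning from mixtures of real data. For exactly fitted models from a common exponential family, equal risks of learning alone, and weights independent of the samples, a gain $G$ guarantees an equilibrium gain of $\sqrt G/2$ and asymptotically no more. Neither directed networks, nor models without data, nor sacrificing some participants improves this guarantee. Stopping after one exchange does, and can raise the gain from $G_{\mathrm{eq}}$ to almost $4G_{\mathrm{eq}}^2$.

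\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{grimberg} F.~Grimberg, M.-A.~Hartley, S.~P.~Karimireddy, and M.~Jaggi, ``Optimal model averaging: Towards personalized collaborative learning,'' arXiv:2110.12946, 2021.
\bibitem{sf} D.~Schlesinger and B.~Flach, ``Game-theoretic distributed learning of generative models for heterogeneous data collections,'' in \emph{FLICS}, 2025, arXiv:2511.01740.
\bibitem{vu} H.~A.~Vu, G.~Reeves, and E.~Wenger, ``What happens when generative AI models train recursively on each others' outputs?'' arXiv:2505.21677, 2025.
\bibitem{wei} X.~Wei, Y.~Zhang, and X.~Zhang, ``Stability and diversity of networked self-consuming generative ecosystems,'' arXiv:2610.09409, 2026.
\bibitem{fj} N.~E.~Friedkin and E.~C.~Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociology}, vol.~15, 1990.
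\bibitem{bko} D.~Bindel, J.~Kleinberg, and S.~Oren, ``How bad is forming your own opinion?'' \emph{Games Econ. Behav.}, vol.~92, 2015.
\bibitem{vbt} P.~Vanhaesebrouck, A.~Bellet, and M.~Tommasi, ``Decentralized collaborative learning of personalized models over networks,'' in \emph{AISTATS}, 2017.
\bibitem{swt} V.~Sadhanala, Y.-X.~Wang, and R.~J.~Tibshirani, ``Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers,'' in \emph{NeurIPS}, 2016.
\bibitem{gbt} A.~Green, S.~Balakrishnan, and R.~J.~Tibshirani, ``Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs,'' in \emph{AISTATS}, 2021.
\bibitem{ks} M.~Kotani and T.~Sunada, ``Standard realizations of crystal lattices via harmonic maps,'' \emph{Trans. Amer. Math. Soc.}, vol.~353, 2001.
\bibitem{ags} G.~Arzhantseva, E.~Guentner, and J.~\v{S}pakula, ``Coarse non-amenability and coarse embeddings,'' \emph{Geom. Funct. Anal.}, vol.~22, 2012.
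\bibitem{friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, no.~910, 2008.
\bibitem{bollobas} B.~Bollob\'as, ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \emph{European J. Combin.}, vol.~1, 1980.
\bibitem{rost} H.~Rost, ``The stopping distributions of a Markov process,'' \emph{Invent. Math.}, vol.~14, 1971.
\bibitem{js} C.~R.~Johnson and R.~L.~Smith, ``Path product matrices,'' \emph{Linear Multilinear Algebra}, vol.~46, 1999.
\end{thebibliography}

\appendix

\subsection{Realization by generative models}\label{app:real}

Let $m_i\in\R^d$ have norm $\rho$, and let $\sigma>0$. Translating all means leaves \eqref{eq:risk} unchanged. Multiplying the means and $\sigma$ by $\kappa$ multiplies all risks by $\kappa^2$.

For Gaussian models and any sample size $n$, take $P_i=\mathcal N(\kappa m_i,I)$ with $\kappa^2\sigma^2=d/n$.

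For unrestricted models, use $d+1$ symbols and identify $\R^d$ isometrically with the vectors whose entries sum to zero. Put
\[
P_i=\frac{\one}{d+1}+\kappa m_i,\qquad\kappa^2=\frac{d}{(d+1)(n\sigma^2+\rho^2)}.
\]
For large $n$ these are positive probability vectors. The empirical distribution of $n$ observations has risk $(1-\|P_i\|^2)/n=\kappa^2\sigma^2$, as required.

\subsection{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

For $f\colon V\to\R$ put $\nabla f(e)=f(\mathrm{head}(e))-f(\mathrm{tail}(e))$ and $\tilde f(e)=f(\mathrm{tail}(e))$. Then $\ip{\partial c}{f}=\ip{c}{\nabla f}$. Since in-degrees equal out-degrees,
\begin{equation}\label{eq:euler}
\ip{\tilde f}{\nabla f}=-\tfrac12\|\nabla f\|^2 .
\end{equation}
Given a real vector $c$, let $f(v)$ be its mean over the arcs leaving $v$. The inner products of the $s_l$ give
\begin{equation}\label{eq:norm}
\|s(c)\|^2=\frac{D}{D-1}\|c-\tilde f\|^2 .
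\end{equation}

(a) Write $u'-u=s(c)$ with $c$ integral and $\partial c=\one_{v'}-\one_v$. By \eqref{eq:norm}, $\|c-\tilde f\|\le L$. By \eqref{eq:gap}, $|f(v')-f(v)|\le\sqrt2\|\nabla f\|$. Thus \eqref{eq:euler} gives
\begin{align*}
\tfrac12\|\nabla f\|^2&=\ip{c-\tilde f}{\nabla f}-f(v')+f(v)\\
&\le(L+\sqrt2)\|\nabla f\| .
\end{align*}
Hence $\|f-\bar f\one\|\le\|\nabla f\|\le2L+3$, and
\[
\|c-\bar f\one\|\le L+\sqrt D(2L+3)\le3\sqrt D(L+1).
\]
Let $k$ be an integer nearest to $\bar f$. As $c_e$ is an integer, $|c_e-k|\le2|c_e-\bar f|$. So $c'=c-k\one$ has $\|c'\|^2\le\ell$, and it is supported on at most $\ell$ arcs. These form a forest, because the girth exceeds $\ell$.

Since $s(\one)=0$ and $\partial\one=0$, we have $s(c')=u'-u$ and $\partial c'=\one_{v'}-\one_v$. On a forest, the last equation forces $c'$ to be the simple path from $v$ to $v'$. A simple path has at most two arcs in any block, and $s_l\ne\pm s_{l'}$ for $l\ne l'$. Hence $s(P)\ne0$ for every nonempty simple path $P$, and $u=u'$ implies $v=v'$.

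(b) The graph is connected by \eqref{eq:gap}. So the real kernel of $\partial$ has dimension $D|V|-|V|+1=K+1$, and it is spanned by integral vectors. If $c$ lies in this kernel and $s(c)=0$, then $c=\tilde f$ by \eqref{eq:norm}, and $f$ is constant by \eqref{eq:euler}. Thus $s$ has rank $K$ on the kernel. The group of all $s(c)$ with $c$ integral and $\partial c=0$ therefore has finite index $M_0$ in $\mathcal Z$. It contains $M_0\mathcal Z$, and its translations preserve $U$ and the types. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sphere}}\label{app:sphere}

We use $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ for real $x$.

(a) Fix $\omega$. By \eqref{eq:simplex}, the numbers $\ip{\omega}{s(e)}/\rho$, for the arcs $e$ leaving a vertex, have mean zero and mean square $1/\rho^2$. So $T$ multiplies each complex coordinate of $m(u)$ by a number within $1/(2\rho^2)$ of one. Since $\|m(u)\|=\rho$, the claim follows.

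(b) Let $J_uw=2^{-K/2}\bigl(\mathrm i\ip{\omega}{w}e^{\mathrm i\ip{\omega}{u}/\rho}\bigr)_\omega$. For uniform $\omega$ we have $\E\ip{\omega}{w}^2=\|w\|^2$ and $\E\ip{\omega}{w}^4\le3\|w\|^4$. The first identity shows that $J_u$ is an isometry. The second bounds the remainder by $\sqrt3\|u'-u\|^2/(2\rho)$.

(c) Write $u'-u=w+\pi\rho k$ with $k\in\Z^K$ and $|w_l|\le\pi\rho/2$. Then
\[
1-\frac{b^2}{2\rho^2}\le\frac{\ip{m(u)}{m(u')}}{\rho^2}=(-1)^{\sum_lk_l}\prod_l\cos\frac{w_l}{\rho}.
\]
The left-hand side is positive and the cosines are nonnegative. Hence $\sum_lk_l$ is even, and $u+w\in u'+\Pi$. Finally, $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, and $-\log(1-x)\le2x$ for $0\le x\le1/2$. These give $\|w\|^2\le2b^2$. \hfill$\square$

\end{document}
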